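# The Fine-Grained Complexity of Responsibility for Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The responsibility of a tuple for a query answer is determined by the fewest deletions that make the tuple counterfactual. For linear conjunctive queries without self-joins, Meliou, Gatterbauer, Moore and Suciu compute it in PTIME, using one maximum flow for every witness that contains the tuple. A single flow suffices to find the fewest deletions that make the query false. Is the loop over witnesses necessary? We show that, under the Strong Exponential Time Hypothesis (SETH), part of it is. We define the *witness width* $k$ of a query at an atom, and compute responsibility in time $N^{k+1+o(1)}$ on databases with $N$ tuples. Under SETH this exponent is optimal for every linear query and every atom, when duplicates are allowed and individual tuples may be exogenous. Duplicates are not needed for chain queries, or when every atom has a non-join variable. Without duplicates and with all tuples endogenous, the exponent lies between $k$ and $k+1$ for every linear query, again under SETH. When the query is part of the input, responsibility is NP-complete already for chains.

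## 1. Introduction

A user who sees an unexpected query answer may suspect a particular tuple and ask how much it is to blame. Meliou, Gatterbauer, Moore and Suciu [15] made this question precise by adapting the degree of responsibility of Chockler and Halpern [7]. A *contingency* for a tuple $t$ is a set of deletions after which the answer still holds, but depends on $t$. The smaller the contingency, the more responsible $t$ is.

The central tractable class in [15] consists of the *linear* queries. For these the database becomes a flow network whose source–target paths are the witnesses of the query. The algorithm tries every witness through $t$, protects it, and computes a minimum cut. The degree of its running time therefore grows with the query. The related problem of *resilience* [10], which asks for the fewest deletions that make the query false, needs only one cut, and a cut can now be found in almost linear time [4, 6]. This paper asks whether responsibility can be computed as quickly and, if not, what its exponent is.

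**Example 1.1 (Supply chain).** An auditor learns that ore from an embargoed mine reaches a shop:

$$q \;{:\!-}\; \mathit{Mine}(x_0,x_1),\ \mathit{Refines}(x_1,x_2),\ \mathit{Supplies}(x_2,x_3),\ \mathit{Ships}(x_3,x_4),\ \mathit{Sells}(x_4,x_5).$$

One flow finds the cheapest way to stop this. The responsibility of a given tuple can be computed in time $N^{3+o(1)}$ in the first, third and fifth relations, and in time $N^{2+o(1)}$ in the second and fourth. If the auditor may mark individual tuples as exogenous (not deletable), then all five exponents are optimal under SETH. For a *Sells* tuple, the loop over witnesses thus has the best possible exponent. For a *Refines* tuple it may compute $\Theta(N^3)$ flows where $O(N)$ suffice.

The pattern is explained by a parameter of the query and of the atom that contains $t$, which we call the *witness width* $k$. Protecting a witness means choosing a value for every variable. Some choices never affect the cut, and others can be optimized separately. The width counts the independent choices that must be made together. Each of them costs a factor $N$, and the flow costs one more. Figure 1 summarizes the results.

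| Databases | Linear queries | Upper bound | Excluded under SETH |
|---|---|---|---|
| Bags, individual exogenous tuples | all | $N^{k+1+o(1)}$ | $O(N^{k+1-\varepsilon})$, for $k\ge1$ |
| Sets, individual exogenous tuples | chains, or a non-join variable in every atom | $N^{k+1+o(1)}$ | $O(N^{k+1-\varepsilon})$, for $k\ge1$ |
| Sets, all tuples endogenous | all | $N^{k+1+o(1)}$ | $O(N^{k-\varepsilon})$, for $k\ge2$ |

*Figure 1: Time to compute the responsibility of one tuple. The size $N$ counts duplicates. The last row leaves a gap of one factor $N$.*

Over bags, connected queries without self-joins that are not linear are NP-hard [14]. The first row thus gives the exponent on the whole tractable side of that dichotomy.

**Contributions and outline.**

- We define witness width (Sect. 2).
- We compute responsibility for linear queries with $O(N^k)$ maximum flows (Sect. 3).
- We prove the lower bounds of Fig. 1, and derive consequences for almost linear time, for ranking, and for combined complexity (Sect. 4).

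Sect. 5 discusses related work and Sect. 6 concludes. Proofs not given in the text are in the Appendix.

## 2. Responsibility and Witness Width

All queries are Boolean conjunctive queries without self-joins. We assume that atoms have no constants or repeated variables, since a selection and a projection remove them. We write $\mathit{sg}(x)$ for the set of atoms containing the variable $x$. A variable is *private* if it occurs in only one atom.

A database $D$ is a set or a bag of $N$ tuples. In a bag, every copy counts as a separate tuple. As in [15, Sect. 2], each tuple is either *endogenous* or *exogenous*, and a relation may contain both kinds. A *witness* is a choice of one tuple per atom such that the tuples agree on shared variables.

**Definition 2.1 (Responsibility [15]).** A *contingency* for an endogenous tuple $t$ is a set $\Gamma$ of endogenous tuples such that $D-\Gamma\models q$ and $D-\Gamma-\{t\}\not\models q$. Let $\kappa(t)$ be the least size of a contingency, or $\infty$ if there is none. The *responsibility* of $t$ is $\rho_t=1/(1+\kappa(t))$.

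Unless stated otherwise, we fix $q$ and an atom $g$. The input is $D$ and an endogenous tuple $t$ of $g$. Running times refer to the word RAM.

A query is *linear* if its atoms have an order $g_1,\dots,g_m$ in which every $\mathit{sg}(x)$ is an interval. Fix such an order, let $g=g_p$, and put

$$I_j=\mathit{Var}(g_j)\cap \mathit{Var}(g_{j+1})\quad(0<j<m),\qquad I_0=I_m=\emptyset .$$

We use the following form of the network of [15]. It has *layers* $0,\dots,m$, and a node of layer $j$ is a valuation of $I_j$. A tuple of $g_j$ is an edge from its restriction to $I_{j-1}$ to its restriction to $I_j$. The capacity of the edge is $1$ if the tuple is endogenous and $\infty$ otherwise. Layers $0$ and $m$ consist of the source and the target. Because variables occupy intervals, the witnesses are exactly the source–target paths.

Our parameter does not refer to the order. Two variables $x,y$ *overlap* if $\mathit{sg}(x)$ and $\mathit{sg}(y)$ intersect and neither contains the other. The connected components of this relation are the *overlap components*. A *path* in $q$ is an alternating sequence of atoms and variables in which each variable occurs in the atom before it and the atom after it.

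**Definition 2.2 (Witness width).** A variable $v\notin\mathit{Var}(g)$ is *exposed* if there are atoms $f,f'\in\mathit{sg}(v)$ and a path from $f'$ to $g$ that uses no variable of $f$. The *witness width* $\mathrm{ww}(q,g)$ is the largest size of a set of exposed variables that lie in one overlap component and of which no two occur in a common atom.

**Example 2.3 (Chains).** The *chain* of length $m$ is $q_m\;{:\!-}\;R_1(x_0,x_1),\dots,R_m(x_{m-1},x_m)$. The variables $x_1,\dots,x_{m-1}$ form one overlap component, and those outside $R_p$ are exposed. Hence

$$\mathrm{ww}(q_m,R_p)=\lfloor (p-1)/2\rfloor+\lfloor (m-p)/2\rfloor .$$

For Example 1.1 the widths are $2,1,2,1,2$.

**Example 2.4.** Let $q\;{:\!-}\;A(u),R(u,w),S(w,x),T(w,x,y),U(w,y)$ and $g=U$. Both $u$ and $x$ are exposed, and they share no atom. However, the overlap components are $\{u,w\}$ and $\{x,y\}$, so the width is $1$.

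## 3. Computing Responsibility

The following lemma says that only exposed variables affect the cost of protecting a witness, and that different overlap components do not interact.

**Lemma 3.1 (Separation).** *Let $q$ be linear and let $t$ lie on a witness. Partition the exposed variables by overlap component into $W_1,\dots,W_s$. There are a value $\varphi_0$ and functions $\varphi_1,\dots,\varphi_s$ on the witnesses $P$ through $t$, with values in $\mathbb N\cup\{\infty\}$, such that*

$$\kappa(t)=\varphi_0+\sum_{h=1}^{s}\min_P\varphi_h(P).$$

*The value $\varphi_h(P)$ depends only on the values that $P$ gives to $W_h$. Each of $\varphi_0$ and $\varphi_h(P)$ is computable by one maximum flow on $O(N)$ edges.*

Let $k=\mathrm{ww}(q,g)$. Among the intervals $\mathit{sg}(v)$ with $v\in W_h$, no $k+1$ are pairwise disjoint. The usual greedy choice of right endpoints therefore gives at most $k$ atoms that together contain all of $W_h$.

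> **Algorithm 1: Responsibility with $O(N^k)$ flows**
>
> 1. Build the network. If no witness contains $t$, return $0$.
> 2. Set $\kappa\leftarrow\varphi_0$.
> 3. For each $h=1,\dots,s$:
>    - Choose at most $k$ atoms that together contain $W_h$.
>    - For every selection of one tuple from each of these atoms, search for a witness $P$ through $t$ and the selected tuples. If there is one, compute $\varphi_h(P)$.
>    - Add the least value found to $\kappa$.
> 4. Return $1/(1+\kappa)$.

A selection determines the values of $W_h$, so one witness per selection is enough. Finding it is a reachability problem. A maximum flow on $O(N)$ edges with polynomially bounded integer capacities takes deterministic time $N^{1+o(1)}$ [4], and capacity $N+1$ can stand for $\infty$. This gives the upper bound.

**Theorem 3.2 (Upper bound).** *Let $q$ be linear and $k=\mathrm{ww}(q,g)$. The responsibility of a tuple of $g$ can be computed in time $N^{k+1+o(1)}$, over sets or bags and with any choice of exogenous tuples.*

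## 4. Lower Bounds for Responsibility

In the $r$-*Orthogonal Vectors* problem ($r$-OV) we are given sets $A_1,\dots,A_r\subseteq\{0,1\}^d$ of size $n$. We ask whether there are $x^i\in A_i$ such that, in every coordinate, some $x^i$ is $0$. SETH [12] implies that for every $r\ge2$ and $\varepsilon>0$, $r$-OV has no algorithm with running time $O(n^{r-\varepsilon}\mathrm{poly}(d))$ [16].

We start with the smallest interesting query.

**Example 4.1.** Take a bipartite graph with sides $V^-,V^+$ and a set $O\subseteq V^-$. Build a database for $q_3$ as follows. The relation $R_2$ is exogenous and contains the edges of the graph and the pairs $(a,0)$ for $a\in O$. There are endogenous tuples $R_1(u,u)$ for $u\in V^-$, $R_3(z,z)$ for $z\in V^+$, and $t=R_3(0,0)$. A contingency for $t$ is a vertex cover that omits some $a\in O$. Such a cover must contain all neighbors of $a$. Choosing a witness thus chooses which of $|O|$ sets is forced into the cover.

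Width $k$ will let us make $k$ such choices in the same graph.

**Definition 4.2 (Forced cover).** An instance of $k$-*Forced Cover* consists of a bipartite graph $(X,Y,E)$ with $Y\neq\emptyset$, and nonempty families $\mathcal F_1,\dots,\mathcal F_k$ of subsets of $Y$. Vertices of $X$ have weight $1$, and each $y\in Y$ has a positive integer weight $\mathrm{wt}(y)$. The value $\mathrm{OPT}$ is the least weight of a vertex cover that contains one member of each family. The *size* of the instance is $M=|X|+|E|+\mathrm{wt}(Y)+|Y|\sum_i|\mathcal F_i|$.

**Lemma 4.3 (Orthogonal vectors).** *The problem $(k+1)$-OV reduces to $k$-Forced Cover. The problem $k$-OV reduces to $k$-Forced Cover with all weights $1$. Both reductions have running time and output size $nd\cdot\mathrm{poly}(k)$.*

The main technical step embeds this problem in an arbitrary linear query. The $k$ choices take place in different atoms, possibly on both sides of $t$. Variables shared with $t$ can also prevent a path from leading directly from a choice to the common graph. We transmit each choice along a sequence of intersecting paths, which alternately moves forward and backward through the query.

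**Theorem 4.4 (Embedding).** *Let $q$ be linear and $k=\mathrm{ww}(q,g)\ge1$. From an instance of $k$-Forced Cover of size $M$ one can construct, in time $O(M\log M)$, a bag database with $O(M)$ tuples, a tuple $t$ of $g$, and an integer $c$ such that $\kappa(t)=c+\mathrm{OPT}$. The hidden constants are polynomial in the size of $q$. Moreover:*

1. *If $q$ is a chain, or every atom has a private variable, then the database can be taken to be a set.*
2. *If all weights are $1$, then the database can be taken to be a set in which all tuples are endogenous.*

We can now prove the main result.

**Theorem 4.5 (Lower bounds).** *Assume SETH. Let $q$ be linear, $k=\mathrm{ww}(q,g)$ and $\varepsilon>0$.*

1. *If $k\ge1$, no algorithm computes the responsibility of a tuple of $g$ in time $O(N^{k+1-\varepsilon})$ over bags with individual exogenous tuples. If $q$ is a chain, or every atom has a private variable, the same holds over sets with individual exogenous tuples.*
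2. *If $k\ge2$, no algorithm computes it in time $O(N^{k-\varepsilon})$, even over sets in which all tuples are endogenous.*

*Proof.* We may assume $\varepsilon<1$. Lemma 4.3 and Theorem 4.4 turn an instance of $(k+1)$-OV into a database with $N=O(nd)$, such that $\rho_t$ determines the answer. An algorithm as in part 1 would solve $(k+1)$-OV in time $O(n^{k+1-\varepsilon}\mathrm{poly}(d))$. Part 2 follows in the same way from $k$-OV and the unit-weight reduction. ∎

For example, a tuple in the last relation of $q_m$ has exponent exactly $\lceil m/2\rceil$ under SETH, over sets with individual exogenous tuples.

**Extensions.** Width zero has a simple description, which yields a dichotomy inside PTIME.

**Corollary 4.6 (Almost linear time).** *Let $q$ be linear. If no variable outside $g$ overlaps a variable of $g$, then the responsibility of a tuple of $g$ can be computed in time $N^{1+o(1)}$. Otherwise, SETH excludes time $O(N^{2-\varepsilon})$ over bags with individual exogenous tuples.*

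Responsibility is used to rank causes. The top of the ranking is easy to find, since every tuple of a finite minimum cut is a most responsible cause (compare [10]). Comparing two given tuples is harder.

**Corollary 4.7 (Ranking).** *Let $q$ be connected and linear, with $k=\mathrm{ww}(q,g)\ge1$. Over bags with individual exogenous tuples, SETH excludes time $O(N^{k+1-\varepsilon})$ for deciding whether $\rho_t>\rho_{t'}$ for two given tuples of $g$.*

The last consequence needs no hypothesis.

**Corollary 4.8 (Combined complexity).** *Given a chain $q_m$, a set database with all tuples endogenous, a tuple $t$ and an integer $b$, deciding whether $\kappa(t)\le b$ is NP-complete. It is W[2]-hard when parameterized by $m$.*

## 5. Related Work

Our results connect work on causality in databases with fine-grained lower bounds for flows.

**Responsibility and resilience.** Linear queries and the algorithm with one flow per witness are due to Meliou et al. [15]. Flows had been used for deletions in chain joins by Buneman, Khanna and Tan [5]. Freire et al. [10] introduced resilience and corrected the dichotomy of [15]. Their correction concerns domination and does not affect linear queries. Makhija and Gatterbauer [14] gave integer programming formulations and the dichotomy for bags. These classifications separate PTIME from NP-hard cases, and we are not aware of earlier lower bounds on the exponent of responsibility in the PTIME cases. Bertossi and Salimi [2] show fixed-parameter tractability in the contingency size for a fixed query. Bienvenu, Figueira and Lafourcade [3] study the combined complexity of deciding whether a fact belongs to a minimal support. That problem is tractable for chains without self-joins, in contrast with Corollary 4.8.

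**Lower bounds for flows and cuts.** Abboud, Vassilevska Williams and Yu [1] proved conditional lower bounds for computing many maximum flows in one graph. The closest result to ours is that of Krauthgamer and Trabelsi [13]: under SETH, all-pairs maximum flow in sparse capacitated digraphs needs essentially cubic time. The idea of letting each flow test an entire set of vectors, which gives our additional factor $N$, comes from these works. Duan and Xu [9] reduce set cover to cuts that must preserve a connection, by putting gadgets of parallel alternatives in series. Our witnesses through $t$ have the same shape. What we add is the width, the matching algorithm, and an embedding that attains the width for every linear query.

**Tools.** Overlap components go back to the work of Fulkerson and Gross on consecutive ones [11]. Encoding a coordinate by bit patterns, as in Lemma 4.3, is a standard device in reductions from orthogonal vectors.

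## 6. Conclusions

For linear queries, resilience takes almost linear time, while under SETH the exponent of responsibility is unbounded. Over bags with individual exogenous tuples it equals the witness width plus one.

Over sets, a factor $N$ remains open outside the cases of Theorem 4.5(1). The simplest instance is $A(x),R(x,y),B(y)$ with $t$ in $B$, where we do not know whether quadratic time is needed. We have also not classified the non-linear queries that are tractable over sets, or the case in which prescribed relations are entirely exogenous.

## Appendix

## A. Nomenclature

| Symbol | Meaning |
|---|---|
| $g=g_p$ | atom containing $t$ |
| $\kappa(t)$ | least size of a contingency for $t$ |
| $I_j$ | variables of layer $j$, shared by $g_j$ and $g_{j+1}$ |
| $B_K$ | variables common to all layers of the interval $K$ |
| $J(i)$ | least block containing layer $i$ |
| $\alpha(K),\beta(K)$ | nearest layers before and after $K$ whose variables all lie in $B_K$ |
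| $O_i$ | options for the variable $v_i$ |
| $\tau(H)$ | least weight of a vertex cover of $H$ omitting an option from each $O_i$ |

## B. The Structure of Linear Queries

Linearity gives $I_l\cap I_r\subseteq I_j$ for $l\le j\le r$. We use this throughout.

A layer $j$ and its nodes are *left* if $j<p$ and *right* otherwise. Thus $t$ leads from the last left layer to the first right layer. A variable outside $g$ lies entirely on one side of $g$, and we call it left or right accordingly. Reversing the order of the atoms exchanges the sides, so we often treat only the left side.

A left layer $i$ is *open* if $I_j\not\subseteq I_i$ for all $i<j<p$. A right layer $i$ is *open* if $I_j\not\subseteq I_i$ for all $p\le j<i$. A *choice layer* is an open layer with $I_i\not\subseteq\mathit{Var}(g)$.

**Lemma B.1.** *A variable $v\notin\mathit{Var}(g)$ is exposed iff it lies in an open layer.*

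*Proof.* Let $v$ be left. Suppose that $v\in I_i$ and $i$ is open. For each $i<j<p$, choose a variable in $I_j-I_i$. These variables do not occur in $g_i$, and they form a path from $g_{i+1}$ to $g_p$. So $v$ is exposed, with $f=g_i$ and $f'=g_{i+1}$.

Conversely, let $f=g_a$ and $f'=g_b$ be as in Definition 2.2, so that $a,b<p$. The atoms containing variables of the path form an interval that includes $g_b$ and $g_p$ but not $g_a$. If it starts at $g_{i+1}$, then $a\le i<b$, and hence $v\in I_i$. Every layer $j$ with $i<j<p$ contains a variable of the path, and $I_i$ contains none. So $i$ is open. ∎

For an interval $K=[l,r]\subseteq[1,m-1]$ of layers, put $B_K=I_l\cap I_r$. We call $K$ a *block* if

$$I_{l-1}\cup I_{r+1}\subseteq B_K .$$

The interval $[1,m-1]$ is a block. A nonempty intersection of two blocks is a block, because $B_K$ can only grow when $K$ shrinks. Hence each choice layer $i$ lies in a least block $J(i)$.

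A block $K=[l,r]$ is *central* if it contains $p-1$ or $p$. In that case $l\le p\le r+1$ and $B_K\subseteq\mathit{Var}(g)$.

**Lemma B.2.** *Let $i,i'$ be choice layers.*

*(a) $J(i)$ contains $p-1$ if $i$ is left, and $p$ if $i$ is right.*

*(b) Every central block that does not contain $i$ is contained in $J(i)$.*

*(c) Let $v\in I_i-\mathit{Var}(g)$ and $v'\in I_{i'}-\mathit{Var}(g)$. Then $J(i)=J(i')$ iff $v$ and $v'$ lie in the same overlap component.*

*Proof.* Let $i$ be left, and write $J(i)=[l,r]$ and $B=B_{J(i)}$.

(a) We have $I_{r+1}\subseteq B\subseteq I_i$. Since $i$ is open, $r+1\ge p$.

(b) Let $K=[l',r']$ be central and avoid $i$. Then $i<l'\le p\le r+1$. Suppose that $r'>r$. Then $r+1\in K$, and

$$I_{l'-1}\subseteq B_K\subseteq I_{r+1}\subseteq B\subseteq I_i .$$

If $i<l'-1$, this contradicts openness. If $i=l'-1$, then $I_i\subseteq B_K\subseteq\mathit{Var}(g)$, which is impossible for a choice layer. Hence $K\subseteq J(i)$.

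(c) Consider the range of atoms $g_l,\dots,g_{r+1}$. A variable that occurs both inside and outside the range lies in $I_{l-1}\cup I_{r+1}\subseteq B$, so it occurs throughout the range. Call a variable *inner* if it occurs in at least two atoms of the range but not in all of them. Inner variables therefore occur only in the range. The variable $v$ is inner because $B\subseteq\mathit{Var}(g)$. A variable that overlaps an inner variable meets the range, does not occur throughout it, and has at least two atoms, so it is inner too.

The overlap component $C$ of $v$ thus covers atoms $g_{l'},\dots,g_{r'+1}$ with $i\in[l',r']\subseteq[l,r]$. By connectivity, every layer of $[l',r']$ contains a member of $C$.

Let $x\in I_{l'-1}\cup I_{r'+1}$. Then $x\notin C$, so $x$ overlaps no member of $C$. Nor is its interval contained in that of a member. Hence $\mathit{sg}(x)$ contains the interval of every member that it meets. It meets one, so by connectivity it contains all. This shows that $[l',r']$ is a block, and therefore $[l',r']=J(i)$. In particular, $C$ determines $J(i)$.

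Conversely, suppose that $J(i')=J(i)$, and let $C'$ be the component of $v'$. Choose $x\in C\cup C'$ with $|\mathit{sg}(x)|$ largest, say $x\in C$. Since $x$ is inner, there is a layer $j\in[l,r]$ such that exactly one of $g_j,g_{j+1}$ contains $x$. Some $x'\in C'$ lies in $I_j$. Then $\mathit{sg}(x')$ meets $\mathit{sg}(x)$ and is not contained in it. By maximality, it does not contain $\mathit{sg}(x)$ either. So $x$ and $x'$ overlap, and $C=C'$. ∎

## C. Proof of the Separation Lemma

*Proof (Lemma 3.1).* The *capacity* of a node set $S$ is the total capacity of the edges other than $t$ that leave $S$. We say that $S$ *respects* a node if the node is left and in $S$, or right and outside $S$. For a witness $P$ through $t$, let $\mathrm{cut}(P)$ be the least capacity of a set that respects all nodes of $P$.

*Step 1: $\kappa(t)=\min_P\mathrm{cut}(P)$.* This is the idea of the algorithm in [15]. Given a contingency $\Gamma$, let $P$ be a surviving witness, which must contain $t$. Let $S$ be the set of nodes reachable from the source without using $\Gamma\cup\{t\}$. Then $S$ respects the nodes of $P$ and has capacity at most $|\Gamma|$. Conversely, let $S$ respect the nodes of $P$ and have finite capacity. The edges other than $t$ that leave $S$ are endogenous and avoid $P$. Together with $t$ they meet every witness, so they form a contingency.

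*Step 2: Only fixed nodes and choice nodes matter.* If $I_j\subseteq\mathit{Var}(g)$, all witnesses through $t$ use the same node of layer $j$. We call that node *fixed*. The nodes of $P$ in choice layers are its *choice nodes*.

Suppose that $S$ respects the fixed nodes and the choice nodes of $P$. If some left node of $P$ is outside $S$, take the last one, in layer $i$. This layer is not open, so $I_j\subseteq I_i$ for some $i<j<p$. Every path from this node to layer $j$ ends at the node of $P$ in that layer, which is in $S$. Add to $S$ all nodes of layers $i,\dots,j-1$ that are reachable from the node under consideration. No new edge leaves $S$. Repeat this, and then apply the mirror operation, which removes right nodes from $S$. The result respects all nodes of $P$ and has no larger capacity.

*Step 3: The capacity splits.* For choice layers $i,i'$, either $i\in J(i')$ and so $J(i)\subseteq J(i')$, or $J(i')\subseteq J(i)$ by Lemma B.2(a,b). These blocks therefore form a chain $J_1\subsetneq\dots\subsetneq J_s$. Put $J_0=\emptyset$. A choice layer $i$ has $J(i)=J_h$ iff $i\in J_h-J_{h-1}$. By Lemmas B.1 and B.2(c), the variables outside $g$ in these choice layers form exactly one of the sets in the statement, which we number $W_h$.

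Let $U_h$ consist of the nodes in the layers of $J_h$ that agree with $t$ on $B_{J_h}$, and let $U_0=\emptyset$. Then $U_{h-1}\subseteq U_h$. Since $J_h$ is a central block, the layers just before and after it have fixed nodes, which we call its *terminals*. An edge with exactly one end in $U_h$ has a terminal of $J_h$ as its other end.

Let $Q_h$ be the set of non-fixed nodes in $U_h-U_{h-1}$, and let $Q_0$ contain the remaining non-fixed nodes. No edge joins two different sets $Q_h$. The choice nodes of $P$ in the layers $J_h-J_{h-1}$ lie in $Q_h$.

For $h\ge1$, let $\varphi_h(P)$ be the least capacity contributed by the edges touching $Q_h$, over sets that respect the fixed nodes and the choice nodes of $P$ in $Q_h$. Let $\varphi_0$ be the least contribution of all other edges, over sets that respect the fixed nodes. Each value is a minimum cut, once the prescribed nodes are contracted into the source and the target. Also, $\varphi_h(P)$ depends only on the values of $W_h$. By Step 2,

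$$\mathrm{cut}(P)=\varphi_0+\sum_{h=1}^s\varphi_h(P).$$

*Step 4: The choices are independent.* Let $P_h$ minimize $\varphi_h$. Start with $P_s$. For $h=s-1,\dots,1$, replace the segment between the terminals of $J_h$ by that of $P_h$. The result is a witness through $t$ that has the nodes of $P_h$ in the layers $J_h-J_{h-1}$, for every $h$. It attains all the minima at once. ∎

## D. Proof of the Embedding Theorem

Let $v_1,\dots,v_k$ be as in Definition 2.2. By Lemma B.1, each $v_i$ lies in an open layer $\lambda_i$. By Lemma B.2(c), all blocks $J(\lambda_i)$ equal one block $J$.

### D.1 Types

If $v_i$ is left, let $\mu_i$ be the first layer after $\lambda_i$ that omits $v_i$. Then $\mu_i<p$, and we put $K_{i,0}=[\lambda_i,\mu_i]$. If $v_i$ is right, let $\mu_i\ge p$ be the last layer before $\lambda_i$ that omits $v_i$, and put $K_{i,0}=[\mu_i,\lambda_i]$. In both cases $K_{i,0}\subseteq J$ by Lemma B.2(a).

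Starting from $K=K_{i,0}$, and as long as $K$ is not a block, add an adjacent layer $j$ with $I_j\not\subseteq B_K$. This never leaves $J$, since the layers adjacent to $J$ have all their variables in $B_J\subseteq B_K$. It ends in a block containing $\lambda_i$, so it gives a sequence

$$K_{i,0}\subset K_{i,1}\subset\dots\subset K_{i,\ell_i}=J .$$

The intervals in these $k$ sequences are the *types*. For a type $K$, let $\alpha(K)$ be the last layer before $K$ whose variables all lie in $B_K$. Let $\beta(K)$ be the first such layer after $K$. Both exist because $I_0=I_m=\emptyset$.

**Lemma D.1.** *Every type $K$ has the following properties.*

*(T1) $I_j\not\subseteq B_K$ for $\alpha(K)<j<\beta(K)$. A successor of $K$ in a sequence also lies strictly between $\alpha(K)$ and $\beta(K)$.*

*(T2) $B_K$ contains none of $v_1,\dots,v_k$.*

*(T3) $\alpha(K)$ is left and $\beta(K)$ is right.*

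*Proof.* Let $K$ belong to the sequence of a left variable $v_i$. Then $B_K\subseteq I_{\lambda_i}\cap I_{\mu_i}$.

(T1) For $j=\lambda_i$, the claim holds because $v_i\notin I_{\mu_i}$. For $\lambda_i<j\le\mu_i$, it holds by openness. For the other layers of $K$, it held when they were added, and $B_K$ only shrinks. Outside $K$ it holds by the definition of $\alpha$ and $\beta$. The claim about a successor follows from the rule for adding a layer.

(T2) The set $I_{\lambda_i}$ contains $v_i$, and hence no other $v_{i'}$. The set $I_{\mu_i}$ omits $v_i$.

(T3) We have $\alpha(K)<\lambda_i<\beta(K)$ and $I_{\beta(K)}\subseteq I_{\lambda_i}$. Openness gives $\beta(K)\ge p$. ∎

### D.2 From Typed Graphs to Databases

A *typed graph* $H$ is a bipartite graph with sides $V^-,V^+$ and positive integer vertex weights, with the following structure.

- There are disjoint nonempty sets $O_1,\dots,O_k$ of vertices of weight $1$, called *options*. We have $O_i\subseteq V^-$ if $v_i$ is left and $O_i\subseteq V^+$ if $v_i$ is right.
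- Every other vertex has a type and is called *typed*.
- Each edge joins either two typed vertices whose types are equal or consecutive in a sequence, or an option in $O_i$ and a vertex of type $K_{i,0}$.

Let $\tau(H)$ be the least weight of a vertex cover that omits at least one option from each $O_i$.

We build tuples whose values are $0$ and the vertices of $H$. A tuple or node *carries* the vertices among its values. A *zero node* carries none.

**Base witnesses.** For each $(a_1,\dots,a_k)\in O_1\times\dots\times O_k$, include the witness that maps each $v_i$ to $a_i$ and all other variables to $0$. Its tuples are *base tuples*. No atom contains two of the $v_i$, so there are only $O(m\sum_i|O_i|)$ base tuples. Let $t$ be the all-zero tuple of $g$. The base tuples carrying a given option form a path between two zero nodes on the same side of $t$.

**Gates.** Each vertex has a designated tuple, its *gate*.

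- For a left option it is the first base tuple carrying it. For a right option it is the last.
- For $u\in V^-$ of type $K$, it is the tuple of $g_{\alpha(K)+1}$ with value $0$ on $B_K$ and $u$ elsewhere.
- For $z\in V^+$ of type $K$, it is the tuple of $g_{\beta(K)}$ with value $0$ on $B_K$ and $z$ elsewhere.

**Routes.** For each edge $uz$ with $u\in V^-$ and $z\in V^+$, we include a path of tuples, called its *route*. We specify it by a valuation and its two end layers.

(i) *The ends $u,z$ have types $K,K'$.* Let $[l,r]$ be the larger of the two types. A variable whose first atom has index at most $l$ gets $0$ if it is in $B_K$, and $u$ otherwise. Any other variable gets $0$ if it is in $B_{K'}$, and $z$ otherwise. The route runs from layer $\alpha(K)$ to layer $\beta(K')$.

(ii) *The end $u$ is in $O_i$.* The variable $v_i$ gets $u$. Other variables whose first atom has index at most $\lambda_i$ get $0$, and the rest get $z$. The route runs from the layer just before the first atom of $v_i$ to layer $\beta(K_{i,0})$.

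(iii) *The end $z$ is in $O_i$.* The variable $v_i$ gets $z$. Other variables whose last atom has index greater than $\lambda_i$ get $0$, and the rest get $u$. The route runs from layer $\alpha(K_{i,0})$ to the layer just after the last atom of $v_i$.

**Lemma D.2.** *The route of $uz$ has the following properties.*

*(R1) It leads from a left zero node to a right zero node, both of which lie on every base witness. Its first tuple is the gate of $u$, and its last tuple is the gate of $z$.*

*(R2) Each of its tuples and interior nodes carries $u$ or $z$, and no other vertex. The interior nodes carrying $u$ form a nonempty proper initial segment of the interior nodes.*

*(R3) Each of its tuples that carries no typed vertex is a base tuple. For each of its other tuples, the tail is left or carries a typed vertex, and the head is right or carries a typed vertex.*

*Proof.* (i) By (T1), the interval $[l,r]$ lies strictly between $\alpha$ and $\beta$ for both $K$ and $K'$. On atoms up to $g_l$, the valuation is $0$ on $B_K$ and $u$ elsewhere. A variable that occurs both in such an atom and in an atom after $g_r$ lies in $B_{[l,r]}=B_K\cap B_{K'}$. So on atoms after $g_r$, the valuation is $0$ on $B_{K'}$ and $z$ elsewhere. With (T2) and (T3), this gives (R1).

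By (T1), interior nodes in layers up to $l$ carry $u$, and those in layers from $r$ on carry $z$ and not $u$. In between, only variables of $B_K\cup B_{K'}$ get $0$. This union is the set $B$ of the smaller type, so by (T1) these nodes also carry $u$ or $z$. Every variable with value $u$ starts at or before $g_l$, so the nodes carrying $u$ form an initial segment. Every tuple of the route has an interior end. Thus (R2) and (R3) hold.

(ii) The starting layer contains none of $v_1,\dots,v_k$, because these variables share no atom. Up to layer $\lambda_i$, the route follows the base tuples of $u$. The nodes in layers $\lambda_i<j\le\mu_i$ carry $z$, since by openness they contain a variable outside $I_{\lambda_i}$. On atoms after $g_{\mu_i}$, the valuation is $0$ on $I_{\lambda_i}\cap I_{\mu_i}=B_{K_{i,0}}$ and $z$ elsewhere. By Lemma D.1, the remaining interior nodes carry $z$, and the route ends with the gate of $z$ at a right zero node common to all base witnesses. The interior nodes carrying $u$ are those before layer $\mu_i$. All three properties follow.

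(iii) This is the mirror image of (ii). The interior nodes carrying $u$ are exactly those before layer $\lambda_i$. ∎

We use two databases made of the base tuples and the routes. In both, a tuple generated several times is first included only once.

- In $D(H)$, the gate of each vertex, if present, is given as many copies as the weight of the vertex. These copies and $t$ are endogenous, and all other tuples are exogenous.
- If all weights are $1$, then $D^{\mathrm n}(H)$ has the same tuples, all of them endogenous.

**Lemma D.3.** *In both databases, $\kappa(t)=\tau(H)$.*

*Proof.* First, every witness through $t$ is a base witness. Indeed, by (R3), only base tuples enter a left node that carries no typed vertex, and only base tuples leave a right node that carries no typed vertex. The claim follows by walking backward and forward from $t$.

*Upper bound.* Let $C$ be a vertex cover that omits $a_i\in O_i$ for each $i$. Every node carries at most one vertex from each side of $H$. Define a set $S$ of nodes as follows.

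- A zero node is in $S$ iff it is left.
- A node carrying $u\in V^-$ is in $S$ iff $u\notin C$.
- A node carrying only $z\in V^+$ is in $S$ iff $z\in C$.

Then $S$ respects the nodes of the base witness of $a_1,\dots,a_k$. Consider the route of an edge $uz$. By (R1) and (R2), it can leave $S$ in only three places: at the gate of $u$ when $u\in C$, at the gate of $z$ when $z\in C$, and at the end of the initial segment when $u,z\notin C$. The last case does not occur, since $C$ is a cover. A base tuple other than $t$ leaves $S$ only if it is the gate of an option in $C$. Hence $S$ has capacity at most $\mathrm{wt}(C)$. Step 1 of Appendix C gives $\kappa(t)\le\tau(H)$.

*Lower bound.* Let $\Gamma$ be a contingency. Some base witness $P$ survives, say with options $a_1,\dots,a_k$. By (R1) and (R2), every route extends along $P$ to a witness that avoids $t$. Hence $\Gamma$ meets every route, whichever copies of the gates are used.

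In $D(H)$, this means that for every edge of $H$, the set $\Gamma$ contains all copies of the gate of one of its ends. These ends form a vertex cover of weight at most $|\Gamma|$. The cover omits each $a_i$, since the only copy of its gate lies on $P$.

In $D^{\mathrm n}(H)$, let $L$ be the set of neighbors of $a_1,\dots,a_k$. It contains no options. Let $\mathcal M$ be a maximum matching of $H-L$, in which the $a_i$ are isolated. By König's theorem, $\tau(H)\le|L|+|\mathcal M|$. For each vertex of $L$, choose an edge joining it to some $a_i$. Together with $\mathcal M$, this gives $|L|+|\mathcal M|$ edges that share no ends other than the $a_i$. The route of each of them contains a tuple of $\Gamma$. That tuple is not on $P$, so by (R2) and (R3) it carries an end of the edge other than the $a_i$. By (R2), it lies on no other chosen route. Hence $|\Gamma|\ge|L|+|\mathcal M|$. ∎

### D.3 From Forced Covers to Typed Graphs

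*Proof (Theorem 4.4).* Start with the graph $(X,Y,E)$. Put $X$ in $V^-$ and $Y$ in $V^+$, all with type $J$. Let $O_i$ have one option for each member of $\mathcal F_i$, and identify the option with that subset of $Y$. Give each option in $O_i$ its own pendant neighbor, of weight $1$ and type $K_{i,0}$.

For each $i$ and each $y\in Y$, add a gadget of new vertices, all of weight $\mathrm{wt}(y)$. Write $\ell=\ell_i$. Below, $u_j\in V^-$ and $z_j\in V^+$ have type $K_{i,j}$.

- If $v_i$ is left, add the path $z_0\,u_0\,z_1\,u_1\cdots z_\ell\,u_\ell\,y$. Join $z_0$ to the options in $O_i$ that contain $y$.
- If $v_i$ is right, add the path $u_0\,z_0\,u_1\cdots z_{\ell-1}\,u_\ell\,y$ and a further vertex $u'\in V^-$ of type $K_{i,0}$. Join $u'$ to the options in $O_i$ that contain $y$, and $u_0$ to the other options in $O_i$.

The result is a typed graph $H$. We claim that $\tau(H)=c+\mathrm{OPT}$, where

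$$c=\sum_{i=1}^k\bigl(|\mathcal F_i|+(\ell_i+1)\,\mathrm{wt}(Y)\bigr).$$

Take a vertex cover of $(X,Y,E)$ that contains $a_i\in\mathcal F_i$ for each $i$. Add all options other than the $a_i$, and the pendant neighbors of the $a_i$. In the gadget of $(i,y)$, take all $u_j$ if $y\notin a_i$. Otherwise take all $z_j$, and also $u'$ if it exists. In this second case $y$ itself covers the edge $u_\ell y$. Each gadget contributes $\ell_i+1$ vertices. This proves $\tau(H)\le c+\mathrm{OPT}$.

Conversely, let $C$ be a vertex cover of $H$ that omits options $a_1,\dots,a_k$. The options and their pendant neighbors contribute at least $\sum_i|\mathcal F_i|$. We show that $C$ has at least $\ell+1$ vertices in the gadget of $(i,y)$, and at least $\ell+2$ if $y\in a_i$ and $y\notin C$.

- *Left gadget.* The edges $u_jz_j$ form a matching of size $\ell+1$. If $y\in a_i$ and $y\notin C$, then $C$ contains $z_0$, $u_\ell$, and an end of each of the $\ell$ edges $u_jz_{j+1}$.
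- *Right gadget.* If $y\notin a_i$, then $C$ contains $u_0$ and an end of each of the $\ell$ edges $u_{j+1}z_j$. If $y\in a_i$, it contains $u'$ and an end of each of the $\ell$ edges $u_jz_j$. If in addition $y\notin C$, it also contains $u_\ell$.

It follows that $\mathrm{wt}(C)-c$ is at least the weight of $(C\cap(X\cup Y))\cup a_1\cup\dots\cup a_k$. This set is a feasible forced cover, which proves the claim.

By Lemma D.3, $\kappa(t)=c+\mathrm{OPT}$. The number of edges of $H$ and its total weight are $O(kmM)$, and a route has at most $m$ tuples. This gives the size bound. Removing repeated tuples by sorting gives the time bound.

For statement 2, use $D^{\mathrm n}(H)$. For statement 1, note that only gates of typed vertices have several copies. If the atom of such a gate has a private variable, give the copies distinct new values in that variable. The network does not change. In a chain, every type has at least two layers, so $B_K=\emptyset$, $\alpha(K)=0$ and $\beta(K)=m$. These gates then lie in $R_1$ and $R_m$, which have the private variables $x_0$ and $x_m$. ∎

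## E. Other Proofs

*Proof (Lemma 4.3).* For $i\le k$ and $x\in A_i$, define a subset of $[d]\times[k+1]$ by

$$\sigma_i(x)=\{(j,i): x_j=1\}\ \cup\ \{(j,e): e>i,\ x_j=0\}.$$

Choose $x^i\in A_i$ for $i\le k$, and let $U=\bigcup_i\sigma_i(x^i)$. For each coordinate $j$, exactly one pair $(j,e)$ is missing from $U$. Here $e$ is the first index with $x^e_j=0$, or $k+1$ if there is no such index. In particular, $|U|=kd$.

For $(k+1)$-OV, let $Y=[d]\times[k+1]$ with all weights $n+1$, and let $\mathcal F_i=\{\sigma_i(x):x\in A_i\}$. Let $X=A_{k+1}$, and join $x\in X$ to $(j,k+1)$ whenever $x_j=1$. A least cover containing $U$ has no further vertex of $Y$, since one such vertex weighs more than all of $X$. It therefore omits $x\in X$ exactly when all neighbors of $x$ lie in $U$, that is, when $x^1,\dots,x^k,x$ are orthogonal. Thus $\mathrm{OPT}\le kd(n+1)+n$, with strict inequality iff an orthogonal tuple exists.

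For $k$-OV, let $X=\emptyset$ and $Y=[d]\times[k]$ with unit weights, and intersect every $\sigma_i(x)$ with $Y$. Then $|U\cap Y|$ equals $(k-1)d$ plus the number of coordinates in which all $x^i$ are $1$. Thus $\mathrm{OPT}\le(k-1)d$ iff an orthogonal tuple exists. ∎

*Proof (Corollary 4.6).* By Theorems 3.2 and 4.5, it suffices to show that an exposed variable exists iff a variable outside $g$ overlaps a variable of $g$.

Suppose that $v\notin\mathit{Var}(g)$ overlaps $w\in\mathit{Var}(g)$. Take $f\in\mathit{sg}(v)-\mathit{sg}(w)$ and $f'\in\mathit{sg}(v)\cap\mathit{sg}(w)$. The path $f',w,g$ shows that $v$ is exposed.

Conversely, let $v$ be exposed through $f,f'$. Take a shortest path from $f'$ to $g$ that uses no variable of $f$, and let $w$ be its last variable. If $w$ is its only variable, then $v$ overlaps $w$. Otherwise let $x$ be the preceding variable. Since the path is shortest, $x\notin\mathit{Var}(g)$ and $\mathit{sg}(x)\not\subseteq\mathit{sg}(w)$. So $x$ overlaps $w$. ∎

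*Proof (Corollary 4.7).* The reduction from $(k+1)$-OV gives $D$, $t$ and an integer $b=O(nd)$ such that $\kappa(t)\le b$, with strict inequality iff an orthogonal tuple exists. Compute the resilience $\gamma$ of $D$ by one flow. Then $\gamma\le\kappa(t)+1\le b+1$.

Add a witness with new values and endogenous tuples. Let $t'$ be its tuple in $g$, and add $b+1-\gamma$ further endogenous copies of $t'$. Since $q$ is connected, no witness mixes old and new tuples. One deletion outside $g$ destroys all new witnesses, so $\kappa(t)$ increases by exactly $1$. A contingency for $t'$ must destroy all old witnesses and delete the other copies of $t'$, so $\kappa(t')=b+1$. Hence $\rho_t>\rho_{t'}$ iff an orthogonal tuple exists. ∎

*Proof (Corollary 4.8).* A contingency can be verified by two reachability tests, so the problem is in NP. For hardness we reduce from Dominating Set, which is NP-hard, and W[2]-hard in the solution size $k$ [8].

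For each vertex of the input graph, take the vector that is $0$ exactly on its closed neighborhood. Let each of $A_1,\dots,A_k$ consist of these vectors. An orthogonal tuple exists iff there is a dominating set of size at most $k$. Apply the unit-weight reduction of Lemma 4.3, and then Theorem 4.4(2) to $q_{2k+1}$ and its last atom, which have witness width $k$. Both steps take time polynomial in $k$ and the size of the graph. ∎
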